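# Nearly Linear Time Optimization of Non-Smooth Losses on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that on noisy data, an adaptive variant of Stochastic Dual Coordinate Ascent (SDCA) converges linearly for every convex Lipschitz loss, at a rate per pass that depends only logarithmically on the size of the problem. The features are arbitrary. If the labels carry Gaussian noise and the condition number is bounded, then ridge penalized absolute error, quantile and support vector regression are solved to accuracy $\varepsilon$ in time $\tilde O(nd\log(1/\varepsilon))$. For $n\asymp d$, earlier bounds were polynomial in $1/\varepsilon$ or at least the cost of a dense linear solve. If the slopes of the losses are also perturbed, the dependence on the condition number is polynomial. The proof rests on an exact description of the losses that stay active at the optimum: they form a mixture of determinantal point processes. Adaptivity is necessary, since SDCA with any sampling scheme fixed in advance can be slower by a factor of nearly $n$.

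## 1 Introduction

Our subject is the penalized empirical risk

$$P(w)=n^{-1}\sum_{i=1}^n\big[\phi_i(z_i)+\tau_iz_i\big]+\frac\mu2\|w\|^2,\qquad z_i=x_i^\top w-b_i .$$

Here $n,d\ge2$, the nonzero vectors $x_i\in\mathbb R^d$ are the rows of $X$, the $b_i$ are labels, and each $\phi_i$ is convex and 1-Lipschitz. The slopes $\tau_i$ are zero except in one of our two noise models. SDCA [17] works on the dual problem, which we write as the minimization of

$$f(\alpha)=\tfrac12\alpha^\top Q\alpha+\sum_i\big[b_i\alpha_i+\phi_i^*(\alpha_i-\tau_i)\big],\qquad Q=\frac{XX^\top}{n\mu}.$$

Its minimum is $f^*=-nP(w^*)$. The primal point $w(\alpha)=-X^\top\alpha/(n\mu)$ satisfies $\frac{n\mu}2\|w(\alpha)-w^*\|^2\le f(\alpha)-f^*$.

For smooth losses with bounded condition number, each digit of accuracy costs a constant number of passes over the data. For losses with kinks, the guarantees are much weaker. Smoothing needs a number of passes polynomial in $1/\varepsilon$ [18]. Dual coordinate methods converge linearly on piecewise linear losses, but at a rate governed by Hoffman constants, which can be arbitrarily bad [22, 6]. Interior point methods take nearly linear time on sufficiently tall problems [4], but for $n\asymp d$ they pay for dense linear algebra [15].

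Vainsencher, Liu and Zhang [21] observed that SDCA spends most of its updates on losses that have already settled, and that concentrating on the others gives large speedups. They quantified this for smooth losses, once the iterate is certified to be near the optimum. They asked for which problems the set of useful losses is small and stable, and noted that the theory could not quantify the gains seen on non-smooth losses. We describe the law of the active set and quantify the gain, assuming only that the data are noisy.

**Definition 1.** Fix $X$, $\mu$ and the losses arbitrarily.

- Under *Gaussian labels*, $\tau=0$ and $b\sim N(\bar b,\sigma^2I)$, with $\bar b$ arbitrary.
- Under *noisy labels and slopes*, all $b_i$ and $\tau_i$ are independent. Each $b_i$ has a density $p_i\le1/\sigma$. Each $\tau_i$ has a density $\pi_i$ such that $\pi_i(s)\le\Gamma\pi_i(s')$ whenever $|s-s'|\le2$.

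In both cases the *condition number* is $\kappa=\|Q\|/\sigma$.

The first model is ordinary fixed design regression. The second is a smoothed analysis in the sense of [19]. For example, Student slopes with density proportional to $(\varsigma^2+s^2)^{-2}$ have standard deviation $\varsigma$ and $\Gamma\le(1+2/\varsigma)^4$. Averaging over the labels makes each loss $2/\sigma$-smooth, so $1+2\kappa$ bounds the usual condition number of the averaged objective. A standard case with $\kappa=O(1)$ is $n\asymp d$, rows drawn uniformly from the unit sphere, $\sigma=1$ and $\mu=1/n$.

Throughout, $0<\delta<1/4$, $\ell=\log(2n/\delta)$, and $C$ denotes absolute constants. We put

$$K=6(1+\kappa)e^{\kappa^2}\ell^{1/4}\ \text{ for Gaussian labels},\qquad K=\Gamma\ \text{ for noisy labels and slopes}.$$

As usual for SDCA, a scalar proximal step on one loss has unit cost.

**Theorem 2.** *In either model, the following holds with probability at least $1-4\delta$ over the noise. From any feasible point and for any $\varepsilon\le1/2$, Algorithm 1 multiplies $f-f^*$ by at most $\varepsilon$ within an expected*

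$$O\big(K^3(1+\kappa)^3\,\ell^2\,\delta^{-1}\log(1/\varepsilon)\big)$$

*epochs. An epoch takes $O(nd\log^4n)$ time. The algorithm uses no knowledge of the noise.*

Thus for Gaussian labels, bounded $\kappa$ and fixed $\delta$, kinks cost only logarithmic factors. The time per digit remains $n^{1+o(1)}d$ for $\kappa=o(\sqrt{\log n})$. With Student slopes, the overhead is polynomial in $\kappa$ and $1/\varsigma$. To our knowledge this is the first nearly linear time, high accuracy guarantee for these problems when $d$ is comparable to $n$.

A Euclidean error bound cannot give such a result. Even for $\kappa\le2$, the dual can have curvature $1/n$ at its optimum (Proposition 11). An analysis through that constant yields $n$ passes, or $\sqrt n$ with acceleration. Discarding inactive losses does not remove these flat directions. What saves us is that they involve very few losses, which the following notion captures.

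**Definition 3.** The dual has *$\ell_1$ growth $\Lambda$* if, for a minimizer $\alpha^*$ and all $v$,

$$\Big(\sum_i\sqrt{Q_{ii}}\,|v_i|\Big)^2\le2\Lambda\,\big(f(\alpha^*+v)-f^*\big).$$

Theorem 4 shows that the active losses are determinantal. Theorem 7 deduces that $\Lambda=\tilde O(\operatorname{tr}Q)$ when $\kappa$ and $K$ are polylogarithmic. In the standard case, this says that the growth constant $1/n$ holds for the $\ell_1$ norm, whose square can be $n$ times the squared Euclidean norm. Theorem 8 converts $\ell_1$ growth into running time, and Section 5 shows two limits of the result.

Several earlier works are related. Koenker and Bassett [13] wrote the finite sample density of regression quantiles as a sum of determinants. Gautier, Bardenet and Valko [11] sample determinantal processes using linear programs with a random right hand side. Smoothed analyses of first order methods appear in [1, 9]; the bound of [1], for matrix games, has an iteration count polynomial in the dimension. The role of $\ell_1$ geometry in greedy coordinate descent is due to [16], with composite extensions in [12]. Adaptive SDCA was analyzed in [10], in a version that needs all dual residuals at every step. We avoid that cost with the feature sampling of [7] and dyadic recomputation in the style of [5].

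## 2 The active losses are determinantal

From now on $\sigma=1$. This loses nothing: replacing $(x_i,b_i,\phi_i(\cdot),\mu)$ by $(x_i/\sigma,b_i/\sigma,\phi_i(\sigma\,\cdot)/\sigma,\mu/\sigma)$ divides $f$ and $Q$ by $\sigma$, and preserves $\kappa$ and $\Lambda$.

For $L\succeq0$, write $S\sim\mathrm{DPP}(L)$ if the random set $S\subseteq[n]$ has probabilities proportional to the principal minors $\det L_S$. Equivalently [14],

$$\Pr(T\subseteq S)=\det\big(L(I+L)^{-1}\big)_T\quad\text{for all }T. \tag{1}$$

Let $z_i^*=x_i^\top w^*-b_i$ be the optimal residuals.

**Theorem 4.** *In either model one can define, jointly with the data, a random set $S$, a random vector $\xi$ and a nonnegative diagonal matrix $D=D(\xi)$ with the following properties.*

1. *Given $\xi$, we have $S\sim\mathrm{DPP}(D^{1/2}QD^{1/2})$.*
2. *Given $\xi$ and $S$, the residuals $z_i^*$ are independent.*
3. *With probability at least $1-\delta$ over $\xi$, we have $D\preceq2KI$, and for every $S$ each $z_i^*$ with $i\notin S$ has conditional density at most $K$.*

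*If the losses are piecewise linear, then $S$ is almost surely the set of losses whose optimal residual is at a kink.*

*Remark 5.* For piecewise linear losses, $S$ is exactly the set of losses that are not affine near the optimum, which is the set that the certified methods of [21] must keep sampling. On the event in part 3, (1) gives $\mathbb E[\,|S|\mid\xi\,]\le\sum_j\min\{1,2K\lambda_j(Q)\}$. So the size of this set is bounded by an effective dimension of the features.

*Proof.* We change variables from the labels to the solution, and then condition so that only a determinant couples the losses.

*Change of variables.* Parametrize the graph of $\partial\phi_i$ by $y\in\mathbb R$, through

$$z_i(y)=\operatorname{prox}_{\phi_i}(y),\qquad a_i(y)=y-z_i(y)\in\partial\phi_i(z_i(y)).$$

Both functions are nondecreasing and 1-Lipschitz. The function $z_i$ is onto $\mathbb R$, and $|a_i|\le1$. For a vector $y$, apply them coordinatewise. The optimality conditions say that $\alpha$ minimizes $f$ if and only if, for some $y$,

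$$\alpha=a(y)+\tau,\qquad b=\mathcal T(y):=-Q(a(y)+\tau)-z(y).$$

In that case $z^*=z(y)$, and $y$ is determined by $\alpha$ and $b$.

Fix $\tau$. A minimizer exists, because $f$ is lower semicontinuous with bounded domain. Every minimizer is a supergradient of the finite concave function $b\mapsto f^*$, so it is unique for almost every $b$. Hence almost every $b$ has exactly one preimage under the Lipschitz map $\mathcal T$. If $p$ is the density of $b$, the area formula shows that this preimage has density $p(\mathcal T(y))|\det\nabla\mathcal T(y)|$. Expanding the determinant of $Q\operatorname{diag}(a')+\operatorname{diag}(z')$ by columns, this density is the sum over $S\subseteq[n]$ of

$$p(\mathcal T(y))\,\det Q_S\prod_{i\in S}a_i'(y_i)\prod_{i\notin S}z_i'(y_i). \tag{2}$$

Define $S$ by letting (2) be the joint density of $(S,y)$ given $\tau$. For piecewise linear losses, almost everywhere $(a_i',z_i')=(1,0)$ if $z_i(y_i)$ is a kink and $(0,1)$ otherwise. This proves the last assertion.

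It now suffices to find $\xi$ such that, given $\xi$, the density of $(S,y)$ is proportional to

$$\det Q_S\prod_{i\in S}h_i(y_i)a_i'(y_i)\prod_{i\notin S}h_i(y_i)z_i'(y_i), \tag{3}$$

where $\int h_iz_i'=1$, and with probability $1-\delta$ all $h_i\le K$. Indeed, (3) gives part 2, and integrating it gives part 1 with $D_{ii}=\int h_ia_i'$. If $h_i\le K$, then $D_{ii}\le2K$, and the image of $h_iz_i'\,dy$ under $z_i$ has density at most $K$.

*Noisy labels and slopes.* Multiply (2) by $\prod_i\pi_i(\tau_i)$ and substitute $\xi=a(y)+\tau$, the dual solution, for $\tau$. This is a translation for each fixed $y$. We obtain (3) with

$$h_i(y)\propto p_i\big(-(Q\xi)_i-z_i(y)\big)\,\pi_i\big(\xi_i-a_i(y)\big).$$

The first factor is at most 1 and integrates to 1 against $z_i'$. The second varies by a factor of at most $\Gamma$. Hence $h_i\le\Gamma$ after normalization.

*Gaussian labels.* We use a Hubbard–Stratonovich decoupling, as in [3]. Put

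$$\zeta=(a(y),\,z(y)+\bar b)\in\mathbb R^{2n},\qquad M=[\,Q\ \ I\,],\qquad \Theta=\operatorname{diag}(2\kappa^2I,\,2I).$$

Then $p(\mathcal T(y))\propto\exp(-\|M\zeta\|^2/2)$ and $V=\Theta-M^\top M\succeq0$. Let $\xi=V\zeta+V^{1/2}g$, where $g$ is an independent standard Gaussian vector. Conditioning on $\xi$ multiplies (2) by $\exp(\xi^\top\zeta-\zeta^\top V\zeta/2)$, up to normalization. The quadratic form becomes the diagonal form $\Theta$, so (3) holds with

$$h_i(y)\propto\exp\big(\xi_ia_i(y)-\kappa^2a_i(y)^2-(z_i(y)-\nu_i)^2\big),\qquad \nu_i=\xi_{n+i}/2-\bar b_i .$$

Fix $y$ and let $s=z_i(y)-\nu_i$. We bound the normalizing integral from below in two ways. Integrating over the half line from $y$ on which $\xi_ia_i\ge\xi_ia_i(y)$ gives

$$h_i(y)\le e^{\kappa^2}\frac{e^{-s^2}}{\int_{|s|}^\infty e^{-x^2}dx}\le2e^{\kappa^2}(1+|s|).$$

Integrating over the whole line gives $h_i(y)\le e^{\kappa^2+2|\xi_i|-s^2}$. Using the first bound when $s^2\le2|\xi_i|$ and the second otherwise,

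$$h_i\le2e^{\kappa^2}\big(1+\sqrt{2|\xi_i|}\big).$$

Finally, $M\zeta=\bar b-b$ is standard Gaussian, so $\xi-\Theta\zeta=-M^\top(M\zeta)+V^{1/2}g$ has law $N(0,\Theta)$. With probability at least $1-\delta$, therefore, $|\xi_i|\le2\kappa^2+2\kappa\sqrt\ell$ for all $i\le n$. This gives $h_i\le K$. $\square$

## 3 From determinantal sets to growth

A loss outside $S$ pins its dual variable, in the sense that moving this variable costs an amount of its own. A variable in $S$ may be restrained only by $Q$. The determinant makes nearly dependent sets $S$ unlikely, which controls one coordinate at a time. To control all coordinates together, we use the fact that $S$ is obtained from another determinantal set by pinning each element independently. A flat direction spread over many coordinates cannot survive this step.

### 3.1 A pinning lemma

We use the matrix Chernoff bound [20]: if $Y_j$ are independent $n\times n$ matrices with $0\preceq Y_j\preceq\rho I$ and $\sum_j\mathbb EY_j=I$, then $\sum_jY_j\succeq I/2$ except with probability $ne^{-1/(8\rho)}$. The second step below adapts the inverse moment calculation for volume sampling [2], and the third is related to the uniform sampling argument of [8]. Write $E_i$ for the projection onto coordinate $i$.

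**Lemma 6.** *Let $0\preceq G\preceq AI$ with $A\ge1$, let $0\preceq D\preceq I$ be diagonal, and let $S\sim\mathrm{DPP}(D^{1/2}GD^{1/2})$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $S$, and put*

$$H=G+\sum_{i\notin S}U_iE_i .$$

*For any fixed $q_i>0$, with probability at least $1-3\delta$ there are $m_i>0$ such that*

$$H\succeq\sum_iE_i/m_i,\qquad \sum_iq_im_i\le CA^2\ell^2\delta^{-1}\sum_iq_i .$$

*Proof. Step 1: undo a thinning.* Put $L=D^{1/2}GD^{1/2}$, $\epsilon=1/(4A)$ and

$$L'=L\big((1-\epsilon)I-\epsilon L\big)^{-1}.$$

Then $L\preceq L'\preceq2L$ and $L'(I+L')^{-1}=(1-\epsilon)^{-1}L(I+L)^{-1}$. By (1), we may generate $S$ by drawing $S'\sim\mathrm{DPP}(L')$ and deleting each element independently with probability $\epsilon$. Almost surely $L_{S'}\succ0$, hence $G_{S'}\succ0$ and $D_{jj}>0$ on $S'$. In particular

$$H'=G+\sum_{j\notin S'}U_jE_j\succ0.$$

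*Step 2: one coordinate at a time.* Write $G$ as the Gram matrix of vectors $g_j$. Let $s_i(T)$ be the squared distance from $g_i$ to the span of $\{g_j:j\in T\}$. If $i\notin T$ and $T\cup\{i\}$ has positive probability, the variational formula for a Schur complement gives

$$\frac{\Pr(S'=T\cup\{i\})}{\Pr(S'=T)}=\min\big\{v^\top L'v:\ v_i=1,\ \operatorname{supp}v\subseteq T\cup\{i\}\big\}\le2D_{ii}s_i(T)\le2s_i(T). \tag{4}$$

For $i\in S'$, let $T=S'\setminus\{i\}$, and let $e$ be the unit vector along the component of $g_i$ orthogonal to $\{g_j:j\in T\}$. For every $v$,

$$\sqrt{s_i(T)}\,v_i=e^\top\sum_jv_jg_j-\sum_{j\notin S'}v_j\,e^\top g_j .$$

By Cauchy–Schwarz,

$$E_i\preceq J_iH',\qquad J_i=\frac1{s_i(T)}\Big(1+\sum_{j\notin S'}\frac{(e^\top g_j)^2}{U_j}\Big).$$

The event $\mathcal E=\{\min_jU_j\ge\delta/n\}$ has probability at least $1-\delta$, and $\mathbb E[1_{\mathcal E}/U_j]\le\ell$. Also $\sum_j(e^\top g_j)^2\le A$. Averaging first over $U$ and then using (4),

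$$\mathbb E\big[J_i1_{\{i\in S'\}}1_{\mathcal E}\big]\le(1+A\ell)\sum_{T}\frac{\Pr(S'=T\cup\{i\})}{s_i(T)}\le2(1+A\ell), \tag{5}$$

where the sum runs over the sets $T$ to which (4) applies.

*Step 3: all coordinates together.* Condition on $S'$ and on $U_j$ for $j\notin S'$. Call $i\in S'$ *pinned* if it is deleted and $U_i\ge1/2$. These events are independent and have probability $1/(8A)$. With $\gamma_i=1/(2+8\ell J_i)\le1/2$,

$$H\succeq H'+\sum_{i\text{ pinned}}\gamma_iE_i .$$

The right side has mean $\bar H=H'+(8A)^{-1}\sum_{i\in S'}\gamma_iE_i$. Split $H'$ into $\lceil8\ell\rceil$ equal deterministic summands. Every summand, random or not, is then at most $\bar H/(8\ell)$. Conjugating by $\bar H^{-1/2}$ and applying the Chernoff bound, except with probability $ne^{-\ell}\le\delta$ we have

$$H\succeq\tfrac12\bar H\succeq\frac1{16A}\sum_{i\in S'}\gamma_iE_i .$$

We also have $H\succeq\sum_{i\notin S'}U_iE_i$. Averaging the two inequalities gives $H\succeq\sum_iE_i/m_i$, with $m_i=32A/\gamma_i$ on $S'$ and $m_i=2/U_i$ elsewhere. By (5), $\mathbb E[m_i1_{\mathcal E}]\le CA^2\ell^2$. Markov's inequality for $1_{\mathcal E}\sum_iq_im_i$ completes the proof. $\square$

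### 3.2 Growth of the dual

**Theorem 7.** *In either model, with probability at least $1-4\delta$ the dual has $\ell_1$ growth*

$$\Lambda=CK^3(1+\kappa)^2\ell^2\delta^{-1}\operatorname{tr}Q .$$

*Proof.* The second derivative $\phi_i''$ is a measure of mass at most 2. We measure the local smoothness at $z$ by its maximal function

$$\mathcal M_i(z)=\sup_{I\ni z}\phi_i''(I)/|I|,$$

where $I$ ranges over closed intervals of positive length. The Hardy–Littlewood inequality on the line gives $|\{z:\mathcal M_i(z)>\lambda\}|\le4/\lambda$.

Let $\eta_i=\min\{1,1/\mathcal M_i(z_i^*)\}$, which is zero at a kink, and let $a_i=\alpha_i^*-\tau_i\in\partial\phi_i(z_i^*)$. If $\eta_i>0$, then $\phi_i(z_i^*+s)\le\phi_i(z_i^*)+a_is+s^2/(2\eta_i)$ for all $s$. Taking conjugates,

$$\phi_i^*(a_i+v_i)\ge\phi_i^*(a_i)+z_i^*v_i+\eta_iv_i^2/2 .$$

This also holds for $\eta_i=0$. Since $Q\alpha^*+b=-z^*$, we obtain the global bound

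$$f(\alpha^*+v)-f^*\ge\tfrac12v^\top\big(Q+\operatorname{diag}\eta\big)v . \tag{6}$$

Condition on a value of $\xi$ satisfying part 3 of Theorem 4. Given $S$, the variables $\eta_i$ with $i\notin S$ are independent. The density bound and the maximal inequality give $\Pr(4K\eta_i<s)\le s$ for $s\in[0,1]$. We may therefore couple them with independent uniform variables $U_i$, independent of $S$, so that $4K\eta_i\ge U_i$ for $i\notin S$.

Apply Lemma 6 with $G=4KQ$, with $D/(4K)$ in place of $D$, with $A=1+4K\kappa$ and with $q_i=Q_{ii}$. It gives $4K(Q+\operatorname{diag}\eta)\succeq\sum_iE_i/m_i$. By Cauchy–Schwarz and (6),

$$\Big(\sum_i\sqrt{Q_{ii}}|v_i|\Big)^2\le\Big(\sum_iQ_{ii}m_i\Big)\sum_i\frac{v_i^2}{m_i}\le8K\Big(\sum_iQ_{ii}m_i\Big)\big(f(\alpha^*+v)-f^*\big).$$

The bound of the lemma on $\sum_iQ_{ii}m_i$ finishes the proof. $\square$

## 4 Greedy Dual Coordinate Ascent

The weights $m_i$ say how often each loss ought to be visited, but they depend on the optimum. A greedy rule does not need to know them. Its drawback is that finding the best update costs a full pass. We show that a sufficiently good update can be found in amortized time $\tilde O(n+d)$. No randomness of the data is used in this section.

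Put $\bar x_i=x_i/\|x_i\|$ and $\beta_i=\sqrt{Q_{ii}}\,\alpha_i$. In these variables

$$f(\beta)=\tfrac12\|u(\beta)\|^2+\sum_i\psi_i(\beta_i),\qquad u(\beta)=\sum_i\beta_i\bar x_i,$$

with convex $\psi_i$, and growth reads $\|\beta-\beta^*\|_1^2\le2\Lambda(f(\beta)-f^*)$. The *scores* at $\beta$ are $r_i=\bar x_i^\top u(\beta)$. Define

$$\Phi(v;r)=-r^\top v-\sum_i\big[\psi_i(\beta_i+v_i)-\psi_i(\beta_i)\big].$$

With exact scores,

$$f(\beta+v)-f(\beta)=\tfrac12\|u(v)\|^2-\Phi(v;r). \tag{7}$$

Let $T=2^J$ and $B$ be the smallest powers of two with $T\ge\min(n,d)$ and $B\ge\max(1,n/d)$. A *move* is a pair $(k,v)$, where $k\in\{1,2,4,\dots,B\}$ and $v$ has at most $k$ nonzero entries. Its *penalty* is $\frac k2\|v\|^2$, and its *gain* is $\Phi(v;r)$ minus the penalty. Since $k\|v\|^2\ge\|v\|_1^2\ge\|u(v)\|^2$, a move decreases $f$ by at least its gain under exact scores. For $|I|\le k$, let $\mathcal G(k,I;r)$ be the best gain of a move $(k,v)$ supported on $I$. When $n\le d$ we have $B=1$, and the best move on a coordinate is the ordinary SDCA update.

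### 4.1 The Sketched Greedy SDCA algorithm

**Algorithm 1** Sketched Greedy SDCA. This is one epoch; repeat it to minimize $f$.

1. Given $\beta^0$, compute $u^0=u(\beta^0)$ and the exact scores $\hat r^0$. Set $R=48J^2$.
2. For $t\in\{0,\dots,T-1\}$:

   (a) If $t\ge1$, update the estimated scores.

   - Let $2^j$ be the largest power of two dividing $t$, and let $y=u^t-u^{t-2^j}$.
   - Draw $\lceil8\log(2nT)\rceil$ batches of $4R2^j$ independent features $c\in[d]$, with probabilities $y_c^2/\|y\|^2$.
   - Let $\hat r_i^t$ be $\hat r_i^{t-2^j}$ plus the median of the batch means of $\bar x_{ic}\|y\|^2/y_c$. If $y=0$, add nothing.

   (b) Choose $(k,I)$ maximizing $\mathcal G(k,I;\hat r^t)$.

   (c) Compute the exact scores $r_i^t$ for $i\in I$. Make the move attaining $\mathcal G(k,I;r^t)$, giving $\beta^{t+1}$ and $u^{t+1}$.

3. Return $\beta^T$.

**Theorem 8.** *An epoch of Algorithm 1 takes $O(nd\log^4n)$ time and never increases $f$. If the dual has $\ell_1$ growth $\Lambda$, then with probability at least $1/2$ an epoch divides $f-f^*$ by at least $1+T/(24N)$, where*

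$$N=4\Lambda+n/B+\log_2(2B).$$

*Remark 9.* If the kernel matrix $Q$ is given, exact scores can be maintained in $O(n)$ time per update. Inequality (9) below with $B=1$ then shows that plain greedy SDCA needs $O((n+\Lambda)\log(1/\varepsilon))$ updates. When $\kappa$ and $K$ are polylogarithmic, the total time is nearly linear in the size of the kernel matrix.

*Proof.* Write $\Delta_t=f(\beta^t)-f^*$ and $\rho_t=\Delta_t-\Delta_{t+1}$. Let $\mathcal G_t$ be the best gain of any move at $\beta^t$ under exact scores, and let $e_t=\|\hat r^t-r^t\|_\infty$.

We use two facts. First, for fixed $(k,I)$ the gain is $k$-strongly concave and vanishes at zero. So the penalty of an optimal move is at most its gain. In particular, the penalty of move $t$ is at most $\rho_t$, and $\rho_t\ge0$.

Second, suppose that $v$ is a sum of $m$ moves, each agreeing in sign with $v$ in every coordinate where it is nonzero. Since $\Phi$ is separable, concave and zero at zero, it is subadditive over such a sum. Hence

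$$\Phi(v;r^t)\le m\,\mathcal G_t+(\text{total penalty of the }m\text{ moves}). \tag{8}$$

*Step 1: a good move exists.* Suppose $\Delta_t>0$. Let $v=\beta^*-\beta^t$ and $\theta=\Delta_t/\|v\|_1$, so that $\|v\|_1/\theta\le2\Lambda$. We split $v$ into moves $(k,v')$ with $k\|v'\|_\infty\le\theta$.

A coordinate with $|v_i|>\theta$ is split into $\lceil|v_i|/\theta\rceil\le2|v_i|/\theta$ equal moves with $k=1$. Any other coordinate is assigned the largest admissible $k$ with $k|v_i|\le\theta$, so that $1/k\le1/B+2|v_i|/\theta$. Coordinates with the same $k$ are grouped $k$ at a time, leaving at most one incomplete group for each $k$.

This uses at most $N$ moves, of total penalty at most $\theta\|v\|_1/2=\Delta_t/2$. By (7), $\Phi(v;r^t)\ge\Delta_t$. Therefore (8) gives

$$\mathcal G_t\ge\Delta_t/(2N). \tag{9}$$

*Step 2: the effect of inexact scores.* Suppose $\|r-r'\|_\infty\le e$. The move attaining $\mathcal G=\mathcal G(k,I;r)$ has $\ell_1$ norm at most $\sqrt{2\mathcal G}$, so

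$$\mathcal G(k,I;r')\ge\mathcal G-e\sqrt{2\mathcal G}\ge\mathcal G/2-e^2 .$$

Applying this to the best pair $(k,I)$ and then to the chosen pair,

$$\rho_t\ge\mathcal G_t/4-\tfrac32e_t^2 . \tag{10}$$

*Step 3: the primal point moves slowly.* For times $s,t$, the vector $v=\beta^t-\beta^s$ is, up to sign, the sum of the moves $v^j$ made between them. Replace each entry $v_i^j$ by $v_i|v_i^j|/\sum_{j'}|v_i^{j'}|$, with $0/0=0$. The new moves sum to $v$, agree with it in sign, and have no larger penalties. By (7) and (8) at $\beta^s$,

$$\tfrac12\|u^t-u^s\|^2\le2|\Delta_t-\Delta_s|+|t-s|\,\mathcal G_s .$$

Now take a window $W=[t',t)$, choose $s\in W$ minimizing $\mathcal G_s$, and apply this bound to both endpoints. With $F_j=2\rho_j+\mathcal G_j$ we get

$$\|u^t-u^{t'}\|^2\le4\sum_{j\in W}F_j . \tag{11}$$

*Step 4: the errors are paid for by progress.* One sample in step 2(a) has mean $\bar x_i^\top y$ and second moment at most $\|y\|^2$. By Chebyshev's inequality, a batch mean has squared error above $\|y\|^2/(R2^j)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $1/(2nT)$. The samples are fresh at each step, so with probability at least $1/2$ this never happens in the epoch. Assume this event.

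By (11), the estimate made for a window $W$ has squared error at most $\frac4{R|W|}\sum_{j\in W}F_j$. Each $\hat r^t$ accumulates the errors of at most $J$ windows. A window $W$ contributes to at most $|W|$ times $t$, and each step lies in at most $J$ windows. Therefore

$$\sum_te_t^2\le\frac{4J^2}R\sum_tF_t=\frac1{12}\sum_tF_t .$$

By (10), $\sum_tF_t\le6\sum_t\rho_t+6\sum_te_t^2$, and so $\sum_tF_t\le12(\Delta_0-\Delta_T)$. By (9), $\sum_tF_t\ge T\Delta_T/(2N)$. These two inequalities give the claimed decrease.

*Running time.* Step 1 of the algorithm costs $O(nd)$. Gains are separable, so step 2(b) solves $n$ scalar problems for each $k$ and selects the best $k$ coordinates, in $O(n\log n)$ total time. Step 2(c) costs $O(Bd)=O(n+d)$. Step 2(a) draws $O(RJT\log n)=O(T\log^4n)$ features per epoch. Each costs $O(n)$, after $O(d)$ preparation per step. Since $T(n+d)=O(nd)$, the bound follows. $\square$

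### 4.2 Proof of Theorem 2

*Proof.* We have $\operatorname{tr}Q\le\kappa\min(n,d)\le\kappa T$ and $n/B\le T$. On the event of Theorem 7,

$$N/T=O\big(K^3(1+\kappa)^3\ell^2\delta^{-1}\big).$$

By Theorem 8, $O((1+N/T)\log(1/\varepsilon))$ successful epochs suffice. Each epoch succeeds with conditional probability at least $1/2$, and a failed epoch does not increase $f$. $\square$

*Remark 10.* The running time is nearly linear in $nd$; we do not obtain a bound in terms of the number of nonzero features. The noise enters through $b$, so hinge loss classification is covered when its margins are perturbed. We do not claim that the powers of $K$, $\kappa$ and $\ell$ are optimal.

## 5 Limits of the result

Both examples use Gaussian labels $b\sim N(0,I)$, the absolute loss and $d=n$. The dual is then $\frac12\alpha^\top Q\alpha+b^\top\alpha$ on $[-1,1]^n$. The first shows that adaptivity is worth a factor of $n$ to SDCA, up to logarithms: a digit costs $\tilde O(n)$ updates under Theorem 2, and $\Omega(n^2)$ under any sampling scheme that ignores the labels.

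**Proposition 11.** *For every even $n$ there is a design with $\kappa\le2$ such that the following holds. Run SDCA from $\alpha=0$ for $M$ updates, with any random index sequence independent of $b$. With probability at least an absolute constant,*

$$f-f^*\ge\frac1{16n}\,e^{-16M/n^2}.$$

*Proof.* Let $Q$ consist of $n/2$ blocks of size two, with diagonal entries 1 and off-diagonal entries $1-1/n$. Each block has eigenvalues $1/n$ and $2-1/n$.

Call a block *slow* if its part of $-Q^{-1}b$ lies in $[\frac14,\frac12]\times[-\frac12,-\frac14]$. That point is then its optimum. The corresponding labels form a subset of the unit disc of area at least $1/(16n)$, so blocks are slow independently with probability $\Omega(1/n)$. At least $n/4$ blocks receive at most $4M/n$ updates. With constant probability one of them is slow.

In a slow block, let $v=\alpha-\alpha^*$. An update replaces one entry of $v$ by $-(1-1/n)$ times the other. This is feasible, since both entries remain at most $1/2$ in absolute value. After $k$ updates, both are at least $\frac14(1-1/n)^k$ in absolute value. Hence $f-f^*\ge\|v\|^2/(2n)\ge e^{-4k/n}/(16n)$. $\square$

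The second example shows that without noise in the slopes, the factor $e^{O(\kappa^2)}$ in Theorem 7 cannot be avoided.

**Proposition 12.** *There is a design with $\kappa=6\sqrt{\log n}$ for which, with probability at least $1-2/n$, every valid $\ell_1$ growth constant satisfies $\Lambda\ge\kappa^{-1}e^{\kappa^2/72}\operatorname{tr}Q$.*

*Proof.* Take $Q=\kappa\big(I-(1-n^{-1/2})\mathbf 1\mathbf 1^\top/n\big)$. The entries of $Q^{-1}b$ are centered Gaussian with variance at most $2/\kappa^2$. They all lie in $[-\frac12,\frac12]$ except with probability $2ne^{-\kappa^2/16}\le2/n$. In that case $\alpha^*=-Q^{-1}b$, and the displacement $v=\mathbf 1/2$ is feasible. It satisfies

$$f(\alpha^*+v)-f^*=\frac{\kappa\sqrt n}8,\qquad\Big(\sum_i\sqrt{Q_{ii}}|v_i|\Big)^2=\frac{n\operatorname{tr}Q}4 .$$

Thus $\Lambda\ge\kappa^{-1}\sqrt n\operatorname{tr}Q$, and $\sqrt n=e^{\kappa^2/72}$. $\square$
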